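# Graph Trees with Bounded Attention Match the Weisfeiler–Leman Test

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree that operates on a graph remembers little about each vertex. In Graph Trees with Attention (GTA), a split sees one bit per vertex, and later splits can only switch that bit off. Graph Neural Networks (GNNs), by contrast, reach the power of the Weisfeiler–Leman (WL) test by storing a color at every vertex, which takes a logarithmic number of bits. We show that the colors need not be stored. We first prove that GTA fails on two graphs that GNNs separate. We then let the tree rewrite its attention and place it on edges. For every $n$, a single tree of polynomial depth, with 20 bits per vertex and 2 bits per edge, separates exactly those $n$-vertex graphs that the WL test separates. On graphs of bounded degree, a constant number of vertex bits suffices without edge bits. It follows that message passing networks with a constant number of binary vertex and edge channels match the WL test at polynomial depth, and that order-$k$ networks match $k$-WL with $O(k)$ binary channels.

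## 1 Introduction

Decision trees are attractive because every decision rests on a few simple, discrete facts. Bechler-Speicher, Globerson and Gilad-Bachrach [1] carried this property over to graphs. A split in their GTA model attends to one set of vertices, called an attention-set, and divides it into two smaller sets. They found that GTA competes with GNNs in experiments, and proved that it separates some graphs that GNNs do not. This leaves the converse question: can a tree with so little memory do everything that a GNN can?

The separating power of message passing GNNs is that of the WL test [2, 3], which repeatedly recolors each vertex according to the colors of its neighbors. There can be as many colors as vertices. Accordingly, the published simulations of the test keep either on the order of $\log n$ bits at each vertex [4], or a real number of unbounded precision [5–7]. One could instead recompute each color when it is needed. Done directly, this needs memory for every pending round, and its running time is exponential in the number of rounds.

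In this work we show that a constant amount of attention suffices, at polynomial depth. Instead of a coloring, the tree stores an order in which the graph can be taken apart. Such an order fits in one attention-set and one subset of the edges. We prove that every color class can be recovered from it in polynomially many steps, with no further memory beyond a few attention-sets. The tree can then perform another round of the test, store a new order, and discard the old one. Neither memory nor recovery time accumulates over the rounds.

**The main contributions** are: (1) We show that GTA and GNNs are incomparable. (2) We construct a single tree, with constant attention and polynomial depth, whose leaves are exactly the WL classes of $n$-vertex graphs. (3) We remove the attention on edges for graphs of bounded degree and for subdivided graphs. (4) We derive constant-size binary states for message passing networks and for their higher-order versions.

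## 2 Related Work

**Trees for graph learning.** Attention-sets were introduced for sets in [8] and extended to graphs in [1], whose later version is called TREE-G. DT+GNN [9] combines decision trees with categorical vertex states, and iterated decision trees [10] express counting logic. Neither comes with a constant bound on the memory needed to match the WL test.

**The cost of simulating WL.** The closest result is due to Aamand et al. [4], who simulate the test with $O(\log n)$ bits per vertex and random weights. Their matching lower bound concerns simulations that use one layer per round, whereas we use many. One real coordinate also suffices when precision is unbounded [5–7]. Trade-offs between depth and width are studied in [11], and distributed algorithms with constant space in [12]. We know of no earlier simulation at polynomial depth with a constant number of bits per vertex and edge.

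**Techniques.** Barrington [13] and Ben-Or and Cleve [14] evaluate formulas with constant memory. Their programs are exponential in the formula depth, and WL can take linearly many rounds, so we take a different route. Our layerings are a variant of depth-first search trees and elimination forests [15]. Describing a subtree by its children and its adjacencies to its ancestors is familiar from the canonization of trees [16] and of graphs of bounded tree-depth [17]. Our setting adds two difficulties: the tree cannot point to an individual vertex, and the coloring to be stored is not yet stable.

## 3 Graph Trees with Bounded Attention

Section 3.2 defines the model, Section 3.3 shows how it stores a coloring, and Section 3.4 states the results. All proofs are in the appendix.

### 3.1 Preliminaries

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and adjacency matrix $A$. Each vertex has a categorical label $\ell(v)\in\{1,\dots,n\}$. We write $N(v)$ for the neighbors of $v$, $1_S$ for the indicator vector of $S$, and $\odot$ for the entrywise product. Graphs have *vertices* and decision trees have *nodes*.

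The WL colorings are
$$\chi_0=\ell,\qquad \chi_{t+1}(v)=\big(\chi_t(v),\ \{\!\{\chi_t(w):w\in N(v)\}\!\}\big).$$
The partition into colors is final from round $n-1$ on, and its parts are the *stable classes*. Two graphs are *WL-equivalent* if their color histograms agree in every round. For two $n$-vertex graphs it suffices to check the rounds $t\le n$. Message passing GNNs separate exactly the pairs that are not WL-equivalent [2, 3].

A node of GTA [1] uses a feature vector $f$, a walk length $d\ge0$, and an attention-set $S$, which is either $V$ or a set generated by an ancestor. It computes
$$g=(A^d\odot 1_S1_S^T)f\qquad\text{or}\qquad g=(A^d\odot I)f. \tag{1}$$
It branches on the sum, mean, minimum or maximum of $g$, and generates the sets $\{i\in S:g_i>\theta\}$ and $\{i\in S:g_i\le\theta\}$.

### 3.2 Rewritable Attention and Split Criteria

A *graph tree with $(s,e)$-attention* carries $s$ attention-sets and $e$ edge masks along its path. An edge mask is the adjacency matrix of a subset of $E$. All sets and masks start empty. Each inner node performs one of the following operations, where $S,T$ are attention-sets, $M$ is a mask and $\theta$ is an integer.

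1. **Propagate.** Replace $S$ by $\{i:g_i>\theta\}$, where $g$ is $\ell$, $A1_T$ or $(A\odot M)1_T$.
2. **Combine.** Replace $S$ by a Boolean combination of the attention-sets.
3. **Mask.** Clear $M$, or add to it all edges between $S$ and $T$.
4. **Split.** Branch according to whether $|S|\le\theta$.

Only splits have two children, but the depth counts all nodes. Overwritten values are lost. Thus, apart from the read-only input, the tree keeps $s$ bits per vertex and $e$ bits per edge. As in GTA, a neighbor count is computed exactly before it is thresholded, and all operations respect graph isomorphisms.

A *routine* is a fixed sequence of operations of the first three kinds. It *selects* $X\subseteq V$ if it leaves $X$ in a designated attention-set. The outcomes of earlier splits may determine which routine the tree runs.

### 3.3 Storing a Coloring in the Attention

A *layering* is an ordered partition $V=L_1\cup\dots\cup L_h$. Put $V_j=L_j\cup\dots\cup L_h$. A *$j$-region* is a connected component $R$ of $G[V_j]$. Its *bag* is $B(R)=R\cap L_j$, and its *children* are the $(j+1)$-regions that it contains.

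A layering is *adapted* to a coloring if every bag is nonempty and has a single color. Different bags of one layer may have different colors. It is *linked* if, for $j>1$, every vertex of $L_j$ has a neighbor in $L_{j-1}$.

We store a linked layering as the set $L_1$ together with the mask $M$ of all edges between consecutive layers. Then
$$L_{j+1}=\{i:((A\odot M)1_{L_j})_i>0\}\setminus(L_1\cup\dots\cup L_j), \tag{2}$$
so any $L_j$ or $V_j$ can be selected in $O(n)$ operations.

**Lemma 3.1 (Writing).** *Suppose that the tree has routines selecting the classes of a coloring $\chi$. With $O(n^2)$ calls to them and $O(n^3)$ further operations, it can store a linked layering adapted to $\chi$.*

**Lemma 3.2 (Reading).** *Suppose that a linked layering adapted to $\chi_t$ is stored. In $O(n^7)$ operations the tree can find routines of length $O(n^4)$ that select the parts of a partition refining $\chi_t$. These routines read only the input and the stored layering.*

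Both lemmas use a constant number of attention-sets, which we count in Appendix A.4. The bounds in Lemma 3.2 do not depend on $t$.

To prove Lemma 3.2, we give each region a type and show that the types of the regions containing a vertex determine its color. A type can be tested recursively, with each level of the recursion keeping its variables on its own layer. However, a bag must also count its neighbors of each kind in deeper layers. Doing so directly would visit every child twice, once to recognize it and once to count, and would take exponential time. We count during the first visit instead. The counts then include unwanted vertices, but they determine the wanted counts through a triangular system.

### 3.4 Properties of Bounded Attention

We first show that the original mechanism does not suffice.

**Theorem 3.3.** *There are two graphs with 24 vertices and binary features that are not WL-equivalent, but reach the same leaf in every GTA tree with the criteria (1), whatever its depth and walk lengths.*

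The same is then true of every ensemble of such trees. Together with Lemma 3.3 of [1], this shows that GTA and GNNs are incomparable. In the example, the first informative threshold always discards vertices that are needed later.

Our main result shows that rewritable attention closes the gap.

**Theorem 3.4.** *For every $n$ there is a graph tree with $(20,2)$-attention and depth $O(n^{10})$ with the following properties.*

1. *Two $n$-vertex graphs reach the same leaf if and only if they are WL-equivalent.*
2. *At the leaf, any union of stable classes can be selected by a routine of length $O(n^5)$, within the same attention.*
3. *The path of a given graph, including its operations, can be computed in polynomial time.*

If the closed-walk criterion in (1) is also allowed, these trees are therefore strictly more expressive than message passing GNNs, again by [1, Lemma 3.3].

In two settings, attention on vertices is enough.

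**Theorem 3.5.** *Theorem 3.4 holds without edge masks, with polynomial depth and routine length, in each of the following cases.*

*(a) The graphs have maximum degree at most $\Delta$, and the tree has $20+2\lceil\log_2(\Delta+1)\rceil$ attention-sets.*

*(b) Every edge is first subdivided by a vertex with a new label, and the tree has a sufficiently large absolute constant number of attention-sets.*

A path in the tree can also be read as a neural network. A *binary network* keeps bits on vertices and edges and has read-only access to the labels. In each layer, every vertex receives one bit along each incident edge and compares their sum with an integer threshold. Messages and state updates are otherwise Boolean functions of local data.

An *order-$k$ binary network* keeps bits on $k$-tuples of vertices and can read their labeled isomorphism types. It aggregates by thresholding sums of bits over one coordinate. Here $k$-WL denotes the oblivious version [18], which refines the color of a tuple by $k$ multisets, one for each coordinate that is varied.

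**Corollary 3.6.**

*(a) Consider graphs with $m$ vertices in total, and a binary vertex target that is constant on the stable classes of their disjoint union. A binary network with 20 bits per vertex, 2 bits per edge and $O(m^{10})$ layers computes the target. In particular, such networks with a sum readout separate every pair that is not WL-equivalent.*

*(b) Let $k\ge2$. Any two $n$-vertex graphs separated by $k$-WL are separated by an order-$k$ binary network with $22k+20$ bits per tuple, $n^{O(k)}$ layers and a sum readout.*

### 3.5 Training and Inference

The tree of Theorem 3.4 has a leaf for every WL class, but a training set visits only a few of its paths. Suppose that we are given $N$ graphs with at most $n$ vertices each, and that WL-equivalent examples have equal targets. Split first on the number of vertices, and then build only the paths that the examples take. This produces, in polynomial time, a tree with $O(Nn^{10})$ nodes and no training error. Inference follows a single path. This is an explicit construction, and we make no claim that greedy training finds it.

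## 4 Conclusion

We showed that the power of the WL test does not require vertices to hold their colors. A constant number of attention-sets and two edge masks are enough, at polynomial depth, although the shrinking attention of GTA is not. Our bounds concern the state that is kept between operations, and assume exact counting within an operation. We have not optimized the constant or the exponent. We also leave open whether a constant number of attention-sets suffices on graphs of unbounded degree, with neither masks nor subdivision.

## A Appendix

We describe a tree as an algorithm that issues operations and sees only the outcomes of splits. Its loop counters and recursion stack are determined by the current node of the tree, so they use no attention-sets. We use two tools throughout.

**Flooding.** Let $X\subseteq U$. Repeating $X\leftarrow(X\cup N(X))\cap U$ a total of $n$ times selects the components of $G[U]$ that meet $X$. By (2) and flooding in $V_j$, we can select the bags of all $j$-regions that meet a given set, or the bags of all their children. This takes $O(n)$ operations and at most six scratch sets.

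**Prefix search.** Consider an unknown family of $r$ strings of known length $l$ over $\{0,\dots,n\}$. Suppose that for any prefix we can select a set that is nonempty exactly when some string has this prefix. We can then list the family with $O(rln)$ selections and splits, by trying all one-letter extensions of each prefix that occurs.

### A.1 Proof of Lemma 3.1

Order the colors. Suppose that $L_1,\dots,L_{j-1}$ have been chosen and that the set $V_j$ of remaining vertices is nonempty. Put $\partial=V$ if $j=1$, and $\partial=N(L_{j-1})\cap V_j$ otherwise.

Every component $R$ of $G[V_j]$ meets $\partial$. This is clear for $j=1$. For $j>1$, the component $R$ lies in a $(j-1)$-region, which is connected and has a nonempty bag. Some edge therefore leaves $R$ within that region, and it must end in the bag.

Let $L_j$ contain, from each component $R$, the vertices of $R\cap\partial$ that have the least color occurring in $R\cap\partial$. The resulting layering is linked and adapted.

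To select $L_j$, go through the color classes $K$ in order, keeping the union $U$ of the components already served. For each $K$, add $(K\cap\partial)\setminus U$ to $L_j$ and update $U$ by flooding in $V_j$. Finally, add the edges between $L_{j-1}$ and $L_j$ to the initially empty mask, or save $L_1$ if $j=1$.

There are at most $n$ layers and $n$ colors, which gives the stated bounds. The working sets are $V_j$, $L_{j-1}$, $L_j$ and $U$. ∎

### A.2 Proof of Lemma 3.2

A vertex $v\in L_j$ lies in a unique chain of regions $R_1(v)\supseteq\dots\supseteq R_j(v)$. The bags are nonempty and disjoint, so there are at most $n$ regions. The definition of a region gives
$$vw\in E,\quad v\in L_j,\quad w\in L_k,\quad j\le k\quad\Longrightarrow\quad R_i(v)=R_i(w)\ \text{ for all } i\le j. \tag{3}$$

**Step 1: Types.** We define the type of a $j$-region $R$ by downward induction on $j$. It is a triple
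$$\tau(R)=(j,\ \Gamma(R),\ m(R)),$$
where $\Gamma(R)$ is the set of types of the children of $R$, and $m(R)$ is an integer vector defined below. For a type $c$, write $\Gamma(c)$ for its second entry. We represent $\Gamma(R)$ by its indicator vector over the ordered list of the $(j+1)$-types occurring in $G$, and we order the $j$-types lexicographically.

Fix $R$ and put $\Gamma=\Gamma(R)$. A *$\Gamma$-path* is a sequence $\pi=(c_{j+1},\dots,c_k)$, with $k>j$, such that $c_{j+1}\in\Gamma$ and $c_{i+1}\in\Gamma(c_i)$ for $j<i<k$. The *relative name* of a vertex $w\in L_k$, with $k>j$, is
$$\big(\tau(R_{j+1}(w)),\dots,\tau(R_k(w))\big).$$
The $\Gamma$-paths are exactly the relative names of the vertices in $R\setminus B(R)$. In particular, there are fewer than $n$ of them.

For a $\Gamma$-path $\pi$, let $E_i$ be the set of earlier siblings of $c_i$:
$$E_{j+1}=\{c\in\Gamma:c<c_{j+1}\},\qquad E_i=\{c\in\Gamma(c_{i-1}):c<c_i\}\quad(i>j+1).$$
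Define
$$Z(\Gamma,\pi)=\{w\in L_k:\ \tau(R_k(w))=c_k,\ \text{ and }\ \tau(R_i(w))\notin E_i\ \text{ for } j<i\le k\}. \tag{4}$$

The $\Gamma$-paths form a forest under extension. List them in post-order, taking siblings in increasing order. The *measurement vector* of $u\in B(R)$ is
$$m(u)=\Big(\ell(u);\ \ |N(u)\cap L_1|,\dots,|N(u)\cap L_j|;\ \ \big(|N(u)\cap Z(\Gamma,\pi)|\big)_\pi\Big).$$
Let $m(R)$ be the lexicographic maximum of $m(u)$ over $u\in B(R)$. This completes the definition of $\tau(R)$.

The *name* of $v\in L_j$ is $(\tau(R_1(v)),\dots,\tau(R_j(v)))$. The partition in the lemma is the partition by names.

**Step 2: Names determine colors.** Let $u\in B(R)$, and let $x_\pi(u)$ be the number of its neighbors with relative name $\pi$. By (3), all neighbors of $u$ in deeper layers lie in $R$, so their relative names are $\Gamma$-paths.

Membership in $Z(\Gamma,\pi)$ depends only on the relative name, and it holds for the relative name $\pi$. Suppose that it holds for another $\Gamma$-path $\pi'$, which necessarily has the same length. Let $i$ be the first index at which the two paths differ. Then $c_i'$ is a sibling of $c_i$ outside $E_i$, so $c_i'>c_i$. Therefore
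$$|N(u)\cap Z(\Gamma,\pi)|=x_\pi(u)+\sum_{\pi'>\pi}a_{\pi\pi'}\,x_{\pi'}(u). \tag{5}$$
The sum is over lexicographically larger $\Gamma$-paths of the same length, and the coefficients $a_{\pi\pi'}\in\{0,1\}$ depend only on $\Gamma$. The system (5) is triangular with unit diagonal. Hence $\Gamma$ and $m(u)$ determine all the numbers $x_\pi(u)$.

Now let $u,v\in L_j$ have the same name. Choose $u^*$ in the bag of $u$ and $v^*$ in the bag of $v$ with maximal measurement vectors. All four vertices have the same name, and $m(u^*)=m(v^*)$.

We claim that $u^*$ and $v^*$ have equally many neighbors of every name. By (3), the name of a neighbor in a layer $i\le j$ is the length-$i$ prefix of the common name, and these neighbors are counted in the measurement vector. The name of a deeper neighbor is the common name followed by its relative name, and these counts are determined by (5). This proves the claim.

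We now show by induction on $s\le t$ that equal names imply equal $\chi_s$. Since the layering is adapted to $\chi_t$,
$$\chi_s(u)=\chi_s(u^*)\quad\text{and}\quad\chi_s(v)=\chi_s(v^*)\qquad\text{for all } s\le t. \tag{6}$$
The case $s=0$ follows from $\ell(u^*)=\ell(v^*)$. Suppose that the statement holds for some $s<t$. Then $u^*$ and $v^*$ have the same $\chi_s$-color and, by the claim, the same multiset of neighboring $\chi_s$-colors. Thus $\chi_{s+1}(u^*)=\chi_{s+1}(v^*)$, and (6) completes the induction. So the partition by names refines $\chi_t$.

**Step 3: Testing a type.** We use two attention-sets $C$ and $D$. Their parts $C_j=C\cap L_j$ and $D_j=D\cap L_j$ serve as separate variables, since (2) lets us read or overwrite one layer at a time. We identify a set of $j$-regions with the union of their bags.

Two more attention-sets give each vertex a status: *tied*, *above* or *below*. A call at level $j$ has a target vector $m$. To *compare* a quantity $y(u)$, the call takes the next unused entry $\theta$ of $m$. Each tied vertex $u\in L_j$ becomes above if $y(u)>\theta$, and below if $y(u)<\theta$. The quantity is always a label or a neighbor count, so a comparison takes $O(n)$ operations.

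For $c=(j,\Gamma,m)$, the routine $\mathrm{Filter}(c)$ receives a set of $j$-regions in $C_j$ and runs as follows.

1. Make all vertices of $L_j$ tied. Compare $\ell(u)$, and then $|N(u)\cap L_i|$ for $i=1,\dots,j$.
2. Let $D_{j+1}$ consist of all children of the regions in $C_j$.
3. For each $c'\in\Gamma$, in increasing order:
   - Set $C_{j+1}\leftarrow D_{j+1}$ and run $\mathrm{Filter}(c')$.
   - Let every call now on the recursion stack, including this one, compare $|N(u)\cap C_{j+1}|$ on its own layer.
   - Remove from $C_j$ the regions with no child in $C_{j+1}$.
   - Set $D_{j+1}\leftarrow D_{j+1}\setminus C_{j+1}$.
4. Remove from $C_j$ the regions with a child in $D_{j+1}$.
5. Keep in $C_j$ only the regions whose bag has a tied vertex and no vertex that is above.

For $j=h$ we take $L_{h+1}=\emptyset$.

*Claim: on return, $C_j$ consists of exactly the input regions of type $c$.*

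We use downward induction on $j$. A nested call changes $C$ only on the layers from $j+1$ on, and $D$ only on the layers from $j+2$ on. It affects the statuses on $L_j$ only through the comparisons prescribed in line 3.

By induction, the iteration for $c'$ removes from $D_{j+1}$ exactly the children of type $c'$. So after line 4, the remaining regions are exactly the input regions $R$ with $\Gamma(R)=\Gamma$.

The nested calls, at all depths, correspond to the $\Gamma$-paths, and they return in post-order. Consider the call for $\pi=(c_{j+1},\dots,c_k)$. By lines 2 and 3 and induction on $k$, its input consists of those $k$-regions inside our input regions whose enclosing $i$-region has a type outside $E_i$, for every $j<i\le k$. Its output is therefore the part of $Z(\Gamma,\pi)$ that lies inside our input regions. By (3), a vertex $u$ in an input bag has exactly $|N(u)\cap Z(\Gamma,\pi)|$ neighbors in this output.

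Hence, in a region with $\Gamma(R)=\Gamma$, the final status of $u$ records the lexicographic comparison of $m(u)$ with $m$. Line 5 keeps this region exactly when $m(R)=m$. This proves the claim.

We also use Filter when $\Gamma$ is the set of child types of some $j$-region and $m$ is only a proposed prefix. The outermost call then skips its comparisons once $m$ is exhausted. Taking a prefix commutes with taking a lexicographic maximum. So the routine keeps exactly the input regions with $\Gamma(R)=\Gamma$ for which $m(R)$ begins with $m$.

There are at most $n$ calls in all. Each call and its return account for $O(n)$ comparisons and floods. Thus Filter has length $O(n^3)$.

**Step 4: Finding the types and selecting the names.** We list the types for $j=h,\dots,1$. Suppose that the $(j+1)$-types are known. Running $\mathrm{Filter}(c')$ on all $(j+1)$-regions and then flooding selects the $j$-regions that have a child of type $c'$. By intersecting such sets and their complements in one accumulator, we can test any prefix of the indicator vector of $\Gamma(R)$ in $O(n^4)$ operations.

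Prefix search therefore lists the sets $\Gamma$ that occur. For each of them, prefix search with Filter lists the vectors $m(R)$. Over all levels there are at most $n$ types, each of length $O(n)$. This makes $O(n^3)$ tests and $O(n^7)$ operations.

The names are now known. They are the sequences $(c_1,\dots,c_j)$ in which $c_1$ is a $1$-type and $c_{i+1}\in\Gamma(c_i)$, and there are at most $n$ of them. To select the vertices with a given name, set $C_1\leftarrow L_1$ and run $\mathrm{Filter}(c_1)$. Put the children of the surviving regions in $C_2$, run $\mathrm{Filter}(c_2)$, and continue down to level $j$. This takes $O(n^4)$ operations and leaves the required set in $C_j$. ∎

### A.3 Proof of Theorem 3.3

**The graphs.** The graphs $G^+$ and $G^-$ have the same edges and differ in one feature. There are nine *cells*: six pairs $p_i=\{p_i^+,p_i^-\}$, and three blocks $X_1,X_2,X_3$, each a copy of $\{\pm1\}^2$.

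The vertex $(a,b)\in X_r$ is adjacent to $p_{2r-1}^a$, to $p_{2r}^b$, and to both vertices of every $p_i$ with $i\le2r-2$. In addition, sign-preserving matchings join $p_4$ to $p_1$, $p_4$ to $p_5$, and $p_2$ to $p_6$. Note that
$$N(x_1)\subseteq N(x_2)\subseteq N(x_3)\qquad\text{for all } x_r\in X_r. \tag{7}$$

The features of $G^\varepsilon$ are the constant 1, the nine cell indicators, and one more binary feature $f$. It equals 1 on $p_3^+$, on the vertices of $X_2\cup X_3$ with $ab=1$, and on the vertices of $X_1$ with $ab=\varepsilon$. It equals 0 elsewhere. For the WL test, the label of a vertex is its feature vector.

**WL separates the graphs.** The features identify $p_3^+$. Adjacency to it determines $a$ on $X_2$, and $f$ then determines $b$. This identifies $p_4^+$, and then $p_1^+$ and $p_5^+$.

The unique neighbor of $p_5^+$ in $X_3$ with $f=1$ identifies $p_6^+$. The unique neighbor of $p_1^+$ in $X_1$ with $f=1$ identifies $p_2^\varepsilon$. These two vertices have the same descriptions in both graphs, and they are adjacent only in $G^+$.

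**Symmetries.** Each of the following is an automorphism of the graph without its features:

- flipping $p_3$ and the first coordinate of $X_2$;
- flipping $p_1,p_4,p_5$, the second coordinate of $X_2$, and the first coordinates of $X_1,X_3$;
- the map $\zeta$, which flips $p_2,p_6$ and the second coordinates of $X_1,X_3$.

Together they act transitively on each cell, so the diagonal of $A^d$ is constant on cells. Let $\phi$ flip the second coordinate of $X_1$ and fix all other vertices. It is not an automorphism, but it carries the features of $G^+$ to those of $G^-$. In particular, the second criterion in (1) always gives the same multiset of values in both graphs.

**GTA does not separate the graphs.** Consider corresponding attention-sets $S^+$ and $S^-$ in the two graphs.

Call them *plain* if $S^-=\phi(S^+)$, the set $S^+$ splits no pair except possibly $p_3$, and membership within each block depends only on $ab$. Call them *settled* if some automorphism of the underlying graph maps $S^+$ onto $S^-$ and preserves the features on these sets.

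The initial sets $(V,V)$ are plain. It suffices to show that plain or settled sets give equal aggregates and generate plain or settled sets. For settled sets this follows from the automorphism, since the values of $g$ on $S$ depend only on the features on $S$.

Let the sets be plain. If $d=0$, or if the second criterion is used, then the values of $g$ on $S$ depend only on the cell and the features. The aggregates agree and the generated sets are plain.

It remains to treat the first criterion with $d\ge1$. Let $W$ be spanned by the cell indicators, the sign function on $p_3$, and the function $a$ on $X_2$, each extended by zero. The definition of the edges gives $AW\subseteq W$. It also shows that the function $ab$ on any one block lies in the kernel of $A$.

Any feature multiplied by $1_{S^\pm}$ is the sum of a vector $w\in W$ and multiples of these kernel vectors. The vector $w$ is the same in both graphs. Thus
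$$g^\pm=1_{S^\pm}\odot y,\qquad\text{where } y=A^dw\in W.$$
Since $y$ is constant on $X_1$, the map $\phi$ carries $g^+$ to $g^-$, and the aggregates agree.

If all values of $y$ on $X_2$ lie on one side of $\theta$, the generated sets are plain. Otherwise, note that $y$ is $A$ times a nonnegative vector, so (7) gives
$$\max_{X_1}y\ \le\ \min_{X_2}y\ \le\ \theta\ <\ \max_{X_2}y\ \le\ \min_{X_3}y.$$
The upper sets then avoid $X_1$, and they are settled by the identity. The lower sets avoid $X_3$ and split neither $p_2$ nor $p_6$, and they are settled by $\zeta$. ∎

### A.4 Proof of Theorem 3.4

**The construction.** The tree has two slots for layerings, each consisting of one attention-set and one mask. For $t=0,\dots,n$ it maintains the following invariant.

> The outcomes of the splits so far determine the list of colors of $\chi_t$. For each color they also determine a routine of length $O(n^5)$ that selects its class, reading only the input and one slot, the same for all colors.

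For $t=0$, we select the classes by thresholding the labels, and test which of them are nonempty. We pass from $t$ to $t+1$ in three steps.

1. A color of $\chi_{t+1}$ is a string consisting of the index of a $\chi_t$-color and the numbers of neighbors in each $\chi_t$-class. We can select the vertices whose string has a given prefix in $O(n^6)$ operations, by selecting the $\chi_t$-classes one at a time and intersecting the conditions. Prefix search lists the new colors in $O(n^9)$ operations.
2. Using these routines and Lemma 3.1, we store a layering adapted to $\chi_{t+1}$ in the other slot. This takes $O(n^8)$ operations.
3. We apply Lemma 3.2 to the new layering. By testing intersections, we find the $\chi_{t+1}$-class that contains each part. This takes $O(n^8)$ operations.

Each new class is now a known union of at most $n$ parts. It can therefore be selected in $O(n^5)$ operations from the new slot alone, with a constant that does not depend on $t$. The old slot is free, and the invariant is restored.

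In each round we also determine the size of every class by splits. The total depth is $O(n^{10})$.

**The attention.** The construction uses two masks and the following attention-sets.

| Purpose | Sets |
|---|---|
| First layers of the two slots | 2 |
| $C$, $D$ and the statuses in Filter | 4 |
| Scratch for layers, floods and comparisons | 6 |
| Union of parts that forms a $\chi_t$-class | 1 |
| Intersection that forms a $\chi_{t+1}$-class | 1 |
| Working sets of Lemma 3.1 | 4 |
| Accumulator for listing types and holding a part | 1 |

This makes 19 sets.

**Correctness.** The leaf determines the color histograms of rounds $0,\dots,n$. Hence two graphs that reach the same leaf are WL-equivalent.

Conversely, let $G$ and $G'$ be WL-equivalent. Every stable class of their disjoint union has equally many vertices in each graph. By induction along the path, each attention-set is the same union of these classes in both graphs, and membership of an edge in a mask depends only on the classes of its endpoints. The first three operations preserve this property, because the partition is stable. Every split therefore has the same outcome in both graphs. This proves property 1.

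Property 2 holds because a union of stable classes is a union of at most $n$ of the final parts. For property 3, the algorithm that issues the operations handles only polynomially many strings of length $O(n)$. ∎

### A.5 Proof of Theorem 3.5

(a) The masks were used only to recover the layers through (2). Instead, for $v\in L_k$ we store the number $b(v)=|N(v)\setminus V_k|$ in binary, using $\lceil\log_2(\Delta+1)\rceil$ attention-sets per slot. Then
$$L_j=\{v\in V_j:\ |N(v)\setminus V_j|=b(v)\}. \tag{8}$$
Indeed, equality holds on $L_j$ by definition. If $v\in L_k$ with $k>j$, then $v$ has a neighbor in $L_{k-1}\subseteq V_j$, so $|N(v)\setminus V_j|<b(v)$.

We write $b$ when a layer is formed, and evaluate (8), by looping over the possible counts $0,\dots,\Delta$. This fits in the scratch sets and multiplies all lengths by $O(\Delta+1)$.

(b) Store each mask as a set of subdivision vertices. A subdivision vertex can determine how many of its two neighbors lie in $T$. For an original vertex $v\in T$, the number $((A\odot M)1_T)_v$ counts its subdivision neighbors in $M$ that have two neighbors in $T$. For $v\notin T$, it counts those that have one. Both counts can be thresholded, and $A1_T$ is handled in the same way.

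Our construction adds edges to a mask only between disjoint sets $S$ and $T$. These edges correspond to the subdivision vertices adjacent to both sets. Each operation is therefore simulated with $O(1)$ operations and $O(1)$ additional attention-sets. ∎

### A.6 Proof of Corollary 3.6

(a) Apply Theorem 3.4 to the disjoint union of the graphs. Take its path, delete the splits, and append the routine that selects the target. Each remaining operation is one layer of a binary network. These operations are local, so the network behaves in the same way on each graph separately.

If two graphs are not WL-equivalent, some stable class of their union has different sizes in the two graphs. Selecting this class and summing separates them.

(b) Given $G$, form a bipartite graph $H(G)$. One side consists of the $k$-tuples, labeled by their isomorphism types. The other side consists of the *lines*. A line is a tuple with one coordinate left blank, and it is labeled by the position of the blank. Each tuple is adjacent to its $k$ lines.

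Two rounds of WL on $H(G)$ perform one round of $k$-WL on the tuples. So if $k$-WL separates $G$ and $G'$, some stable class of tuples has different sizes in $H(G)$ and $H(G')$. Renumber the labels that occur. By (a), a binary network with $O((n^k+kn^{k-1})^{10})=n^{O(k)}$ layers selects this class.

Let each tuple hold its own 20 bits, the $2k$ bits of its edges, and a copy of the 20 bits of each of its $k$ lines. An aggregation at a tuple, or an update of one of its edges, is then a Boolean function of its own bits. An aggregation at a line is a thresholded sum over one coordinate. The result is an order-$k$ binary network with $22k+20$ bits per tuple. ∎
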